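\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} \rm}{\hfill$\square$\par\medbreak}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\allowdisplaybreaks

\title{Trailing stops are optimal for selling at the ultimate maximum under a hidden birth--death regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the expected ratio of the ultimate maximum of a stock to its selling price, over a finite horizon, when the market regime is not observed. The volatility is constant, the drift is a strictly increasing function of a hidden finite birth--death chain, and the prior charges every regime. Drifts may have any signs, so this covers the hidden bull and bear model with arbitrary switching rates. The optimal rule is a trailing stop whose width is a monotone function of time and of a finite variation statistic of past prices. This function is locally Lipschitz where finite. It is the unique continuous solution, under a sign condition and a terminal condition, of a closed Volterra equation. The proof rests on a change of measure that preserves total positivity. A single transition that skips a regime can destroy the monotone structure.
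\end{abstract}

\section{Introduction}

In the regime-switching model of Hamilton \cite{hamilton} the Markov chain is hidden, and the state of the economy has to be inferred from data. This is also the main difficulty for an investor who hopes to sell near the top of a market. After a fall in price, she does not know whether she has seen noise in a bull market or the start of a bear market.

Stopping near an ultimate maximum goes back to Graversen, Peskir and Shiryaev \cite{gps}. For a geometric Brownian motion $Y$ with known drift, and following Shiryaev, Xu and Zhou \cite{sxz}, Du Toit and Peskir \cite{dutoit} solved the problem
\begin{equation}\label{problem}
\inf_{0\le\tau\le T}E\big[\hat Y_{0,T}/Y_\tau\big],\qquad \hat Y_{0,t}:=\max_{0\le s\le t}Y_s .
\end{equation}
Related problems for processes with jumps are treated by Bernyk, Dalang and Peskir \cite{bdp} and by Mijatovi\'c, Pistorius and Mata \cite{mpm}.

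Liu and Privault \cite{lp} studied \eqref{problem} under regime switching, with an \emph{observed} regime. For nonnegative drifts they obtain monotone continuous boundaries and a Volterra type relation, which however contains the unknown value function. For drifts of mixed signs they give a numerical scheme in \cite{lp2}, and report boundaries that are not monotone.

Selling under a hidden drift has been studied for rewards that do not involve the maximum. See Rishel and Helmes \cite{rh}, Dai, Zhang and Zhu \cite{dzz} and Ekstr\"om and Lindberg \cite{el} for two regimes, and Ekstr\"om and Vaicenavicius \cite{ev} for an unknown constant drift. These problems reduce to one space dimension. To our knowledge \eqref{problem} has not been solved under a hidden drift, even for a constant drift with two possible values.

Here we solve \eqref{problem} for any finite number of hidden regimes with a common volatility and distinct drifts, provided the chain jumps only between regimes with neighboring drifts. For two regimes the last condition is empty. Theorem~\ref{main} states that, for any prior charging all regimes, it is optimal to sell as soon as
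$$
Y_t\le \hat Y_{0,t}\,e^{-b(t,\Psi_t)}.
$$
The process $\Psi$ is explicit and has finite variation. It encodes the belief that the investor would hold if the price returned at once to its running maximum. Thus the optimal rule is a trailing stop of variable width.

The usual proof that a boundary is monotone relies on the monotonicity in time of the running cost, cf.\ \cite{dutoit,lp}, and this fails as soon as one drift is negative. Instead we weight the law of the price by its ultimate maximum. The maximum of a path is a supermodular function of its increments, so this weighting preserves the total positivity of the joint law of regimes and returns. In Proposition~\ref{mono} we deduce that the \emph{ratio} of the optimal regret to the regret of an immediate sale is monotone in time, drawdown and belief simultaneously. Likelihood ratio orders are a classical tool for partially observed decision problems, cf.\ Lovejoy \cite{lovejoy}; the point here is that they survive the weighting by the future maximum.

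In Proposition~\ref{reg} we show that $b$ is locally Lipschitz where it is finite, and we compute its terminal value. In Propositions~\ref{volt} and \ref{uniq} we characterize $b$ by a Volterra equation in which it is the only unknown. Proposition~\ref{sharp} shows that the condition on the jumps cannot be dropped: for any transition that skips a regime there are parameters for which the monotonicity fails. Proposition~\ref{diff} extends the monotonicity, though not the regularity or the equation, to hidden one-dimensional diffusions.

Section~\ref{s2} sets up the problem and states the main theorem. Section~\ref{s3} determines the shape of the stopping set. Section~\ref{s4} contains the continuity estimates. Section~\ref{s5} completes the proof of the theorem and discusses its scope.

\section{Problem formulation}\label{s2}

Let $(\beta_t)_{t\ge0}$ be a Markov chain on ${\cal M}=\{1,\dots,m\}$, $m\ge2$, with generator $Q=(q_{i,j})$, and let $B$ be an independent Brownian motion. The price follows
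\begin{equation}\label{model}
dY_t=\mu(\beta_t)Y_t\,dt+\sigma Y_t\,dB_t,\qquad \sigma>0,\quad \mu(1)<\dots<\mu(m).
\end{equation}
Pairwise distinct volatilities would reveal the regime through the quadratic variation and lead back to the setting of \cite{lp}. Stopping times, in \eqref{problem} and below, are those of the augmented filtration $({\cal F}_t)$ of $Y$ alone. We assume the birth--death condition
\begin{equation}\label{BD}
q_{i,j}=0\quad\text{whenever } |i-j|\ge2 .
\end{equation}
The other rates may vanish too, so change-point models and unknown constant drifts are included. Lemmas~\ref{dynkin}, \ref{cont} and \ref{exit} do not use \eqref{BD}.

Put $a(j):=\mu(j)-\sigma^2/2$ and
$$
X_s:=\log\frac{Y_s}{Y_0}=\int_0^sa(\beta_r)\,dr+\sigma B_s,\qquad S_s:=\max_{r\le s}X_r .
$$
Let ${\cal P}$ be the simplex of laws on ${\cal M}$, with vertices $\delta_j$, and write $P_\pi$ when $\beta_0$ has law $\pi$. On bounded intervals the law of $X/\sigma$ is equivalent to Wiener measure. The filter $\Pi^j_s=P_\pi(\beta_s=j\mid{\cal F}_s)$ is proportional to $\nu_j(s)e^{a(j)X_s/\sigma^2}$, where
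\begin{equation}\label{filter}
\dot\nu_j=\sum_{i}q_{i,j}\,e^{(a(i)-a(j))X_s/\sigma^2}\nu_i-\frac{a(j)^2}{2\sigma^2}\,\nu_j,\qquad\nu(0)=\pi,
\end{equation}
cf.\ Wonham \cite{wonham} and Clark \cite{clark}. This linear equation defines $\Pi$ for every continuous path, continuously in the path and in $\pi$, and it preserves strict positivity.

A state is a triple $\xi=(t,z,\pi)\in(-\infty,T]\times[0,\infty)\times{\cal P}$, where $z$ is the logarithmic drawdown. Negative times are allowed for convenience. Starting from $\xi$, we write $E_\xi$ for the expectation under $P_\pi$ and set
$$
Z_s:=(z\vee S_s)-X_s,\qquad \xi_s:=(t+s,Z_s,\Pi_s),\qquad M:=e^{z\vee S_{T-t}} .
$$
Define
\begin{align}
V(\xi)&:=\inf_{0\le\tau\le T-t}E_\xi\big[Me^{-X_\tau}\big],\qquad G(\xi):=E_\xi[M],\nonumber\\
H(\xi)&:=E_\xi\big[M\big(\sigma^2\ind{S_{T-t}<z}-\mu(\beta_0)\big)\big].\label{H}
\end{align}
Then \eqref{problem} equals $V(0,0,\pi)$. We let
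$$
W:=G-V\ge0,\qquad v:=V/G\le 1,\qquad D:=\{W=0\}=\{v=1\},
$$
and $\tau_D:=\inf\{s\ge0:\xi_s\in D\}\le T-t$. The function $H$ is the average over $\pi$ of the running cost found in Lemma~4.3 of \cite{lp}. The next lemma derives it without assuming any smoothness of $G$. We use from now on Lemma~\ref{cont}, whose proof depends only on the definitions above. In particular $D$ is closed.

\begin{lemma}\label{dynkin}
The process $G(\xi_s)-\int_0^sH(\xi_r)dr$ is a martingale, and $\tau_D$ is optimal. The process $W(\xi_s)-\int_0^sH(\xi_r)dr$ is a supermartingale, and a martingale up to $\tau_D$. Thus for stopping times $\tau\le T-t$,
\begin{equation}\label{dpp}
W(\xi)\ge E_\xi\Big[W(\xi_\tau)-\int_0^\tau H(\xi_s)\,ds\Big],\quad\text{with equality if }\tau\le\tau_D .
\end{equation}
Moreover $H\ge0$ on $D\cap\{t<T\}$.
\end{lemma}
\begin{Proof}
Given ${\cal F}_\tau$, the process $(\beta_{\tau+s},X_{\tau+s}-X_\tau)_{s\ge0}$ has law $P_{\Pi_\tau}$. Hence $(\xi_s)$ is a continuous strong Markov process and
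\begin{equation}\label{cond}
E_\xi[Me^{-X_\tau}\mid{\cal F}_\tau]=G(\xi_\tau).
\end{equation}
Let $t<T$ and $g(s):=E_\xi[G(\xi_s)]$. The Cameron--Martin formula, applied conditionally on $\beta$, gives
$$
g(s)=E_\xi\Big[\exp\Big(\int_0^s(\sigma^2-\mu(\beta_r))\,dr+z\vee\max_{r\le T-t}\big(X_r-\sigma^2(r\wedge s)\big)\Big)\Big].
$$
So $g$ is Lipschitz with constant $Ce^z$, uniformly over $\pi$ and bounded horizons. Almost surely $S_{T-t}\notin\{0,z\}$, and then the inner maximum equals $S_{T-t}-\sigma^2s$ for small $s$. Dominated convergence yields $g'(0+)=H(\xi)$. By the Markov property and dominated convergence, $g'(s+)=E_\xi[H(\xi_s)]$ for $s<T-t$. Integrating and using the Markov property once more proves the first claim.

The functions $G$ and $V$ are continuous and $\sup_sG(\xi_s)$ is integrable. By \eqref{cond} and \cite[Theorem~2.2, Corollary~2.9]{ps}, $\tau_D$ is optimal and $V(\xi_s)$ is a submartingale, and a martingale up to $\tau_D$. This gives the claims on $W$. Finally, if $H(\xi)<0$ then \eqref{dpp}, at the exit time of a small neighborhood, shows that $W(\xi)>0$.
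\end{Proof}

We identify a strictly positive $\pi$ with its normalized log-odds $\phi\in\real^{m-1}$,
$$
\phi_k:=\frac1{\theta_k}\log\frac{\pi_{k+1}}{\pi_k},\qquad\theta_k:=\frac{\mu(k+1)-\mu(k)}{\sigma^2}>0,
$$
and then write states as $(t,z,\phi)$. Let $\one:=(1,\dots,1)$. Adding $x\one$ to $\phi$ multiplies $\pi_j$ by $e^{x\mu(j)/\sigma^2}$, up to normalization. By \eqref{filter}, the log-odds $\Phi_s$ of $\Pi_s$ satisfy
\begin{equation}\label{Phi}
\Phi_s=\phi+X_s\one+\int_0^sf(\Phi_r)\,dr .
\end{equation}
Under \eqref{BD}, omitting terms that involve regimes outside ${\cal M}$,
\begin{align}
\theta_kf_k(\phi)={}&q_{k,k+1}e^{-\theta_k\phi_k}-q_{k+1,k}e^{\theta_k\phi_k}+q_{k+2,k+1}e^{\theta_{k+1}\phi_{k+1}}-q_{k-1,k}e^{-\theta_{k-1}\phi_{k-1}}\nonumber\\
&+q_{k+1,k+1}-q_{k,k}-\theta_k\big(a(k)+a(k+1)\big)/2 .\label{f}
\end{align}
The following process has finite variation:
\begin{equation}\label{Psi}
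\Psi_s:=\Phi_s+Z_s\one=\phi+(z\vee S_s)\one+\int_0^sf(\Phi_r)\,dr .
\end{equation}
Finally, set $\hat\mu(\phi):=\sum_j\pi_j\mu(j)$ and $J(\xi):=E_\xi[e^{Z_{T-t}}]$, and let $\inf\emptyset=\infty$.

\begin{theorem}\label{main}
Assume \eqref{model} and \eqref{BD}. There is a continuous function $b:[0,T)\times\real^{m-1}\to[0,\infty]$ with the following properties.
\begin{enumerate}[i)]
\item For every strictly positive prior, an optimal stopping time in \eqref{problem} is
$$
\inf\big\{t\in[0,T):\ Y_t\le\hat Y_{0,t}\,e^{-b(t,\Psi_t)}\big\}\wedge T,\qquad \Psi_t=\Phi_t+\log(\hat Y_{0,t}/Y_t)\one .
$$
\item The function $b(t,\psi)$ is nonincreasing in $t$ and nondecreasing in each $\psi_k$. There is $t_*\in[-\infty,T]$ such that $b=\infty$ for $t\le t_*$. For $t>t_*$ it is finite, locally Lipschitz in $(t,\psi)$, and $1$-Lipschitz in $\psi$ for the maximum norm. We have $t_*<T$ if and only if $\mu(1)<\sigma^2$.
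\item It satisfies the sign and terminal conditions
\begin{gather}
H(t,z,\psi-z\one)\ge0\quad\text{whenever }z\ge b(t,\psi),\label{sign}\\
\lim_{t\uparrow T}b(t,\psi)=b_T(\psi):=\inf\{z\ge0:\ \hat\mu(\psi-z\one)\le\sigma^2\}.\label{term}
\end{gather}
\item Whenever $z=b(t,\psi)<\infty$, the state $\xi=(t,z,\psi-z\one)$ satisfies
\begin{equation}\label{volterra}
G(\xi)=J(\xi)-\int_0^{T-t}E_\xi\big[H(\xi_s)\ind{Z_s\ge b(t+s,\Psi_s)}\big]\,ds .
\end{equation}
No other continuous function $[0,T)\times\real^{m-1}\to[0,\infty]$ satisfies \eqref{sign}--\eqref{volterra}.
\end{enumerate}
\end{theorem}

The functions $G$, $H$ and $J$ are plain expectations, so \eqref{volterra} does not involve $V$. The theorem follows from Lemma~\ref{dynkin} and Propositions~\ref{shape} and \ref{reg}--\ref{uniq}.

\section{Stopping set and boundary function}\label{s3}

We order states by
$$
(t,z,\phi)\preceq(t',z',\phi')\quad\Longleftrightarrow\quad t'\le t,\quad z'\le z,\quad\phi'\ge\phi\ \text{ coordinatewise}.
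$$
A larger state has more time left, a smaller drawdown and a more optimistic belief. For a continuous path $w$ with $w_0=0$, let $\xi_s[w]$ denote the trajectory from $\xi$ obtained by substituting $w$ for $X$. For $t<T$ put
\begin{equation}\label{alpha}
\alpha(\xi):=\frac{\sigma^2}2-\frac{H(\xi)}{G(\xi)}
=\frac{E_\xi[M\mu(\beta_0)]}{E_\xi[M]}+\sigma^2\,\frac{E_\xi[M\ind{S_{T-t}\ge z}]}{E_\xi[M]}-\frac{\sigma^2}2 .
\end{equation}
This function is bounded and continuous.

\begin{prop}\label{mono}
Under \eqref{BD}, if $\xi\preceq\xi'$ then $v(\xi')\le v(\xi)$. In particular, $\xi'\in D$ implies $\xi\in D$.
\end{prop}
\begin{Proof}
Since $v=1$ at time $T$, we may assume $t<T$.

\smallskip\noindent
$(i)$ Change of measure. Let $dP^*_\xi:=M\,dP_\pi/G(\xi)$, so that $v(\xi)=\inf_\tau E_\xi^*[e^{-X_\tau}]$. By \eqref{cond} the density process is $e^{X_s}G(\xi_s)/G(\xi)$. Lemma~\ref{dynkin} and Bayes' rule show that
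$$
e^{-X_s}-\int_0^se^{-X_r}\frac{H(\xi_r)}{G(\xi_r)}\,dr
$$
is a $P^*_\xi$-martingale. As $\langle X\rangle_s=\sigma^2s$, It\^o's formula and L\'evy's theorem give
\begin{equation}\label{sde}
X_s=\int_0^s\alpha(\xi_r[X])\,dr+\sigma B^*_s,\qquad s\le T-t,
\end{equation}
for a $P_\xi^*$-Brownian motion $B^*$. The drift is bounded, so \eqref{sde} has uniqueness in law by Girsanov's theorem.

\smallskip\noindent
$(ii)$ Ordered strong solutions. Fix one Brownian motion $B^*$ on an auxiliary space, with expectation $E^*$. For each $\xi$ let $\alpha^0_s:=-\sup|\alpha|$ and define recursively
$$
X^n_s:=\int_0^s\alpha_r^n\,dr+\sigma B_s^*,\qquad\alpha^{n+1}_s:=\alpha(\xi_s[X^n]).
$$
We have $\alpha^0\le\alpha^1$, hence $\alpha^n\le\alpha^{n+1}$ for all $n$ by Lemmas~\ref{fkg} and \ref{flow} below. Thus $X^n$ converges uniformly to an adapted process $X^\xi$, which solves \eqref{sde} by continuity. By \eqref{sde}, $X^\xi$ and $B^*$ generate the same filtration. Therefore
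\begin{equation}\label{vstar}
v(\xi)=\inf_{\tau\le T-t}E^*\big[e^{-X^\xi_\tau}\big],
\end{equation}
where $\tau$ ranges over the stopping times of $B^*$.

If $\xi\preceq\xi'$, the same two lemmas show by induction that the drifts $\alpha^n$ built from $\xi'$ dominate those built from $\xi$. In the limit, for $s\le T-t$,
\begin{equation}\label{couple}
\xi_s[X^\xi]\preceq\xi'_s[X^{\xi'}],\qquad
X^{\xi'}_s-X^\xi_s=\int_0^s\big(\alpha(\xi'_r[X^{\xi'}])-\alpha(\xi_r[X^\xi])\big)dr\ge0 .
\end{equation}
Every stopping time allowed in \eqref{vstar} for $\xi$ is allowed for $\xi'$, and the result follows.
\end{Proof}

For $t<T$ and $\psi\in\real^{m-1}$ we define
$$
b(t,\psi):=\inf\{z\ge0:\ (t,z,\psi-z\one)\in D\}.
$$

\begin{prop}\label{shape}
Under \eqref{BD}, for $t<T$,
\begin{equation}\label{Dshape}
(t,z,\phi)\in D\quad\Longleftrightarrow\quad z\ge b(t,\phi+z\one).
\end{equation}
The function $b$ is lower semicontinuous, nonincreasing in $t$ and nondecreasing in $\psi$. It satisfies \eqref{sign} and
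\begin{equation}\label{lip1}
b(t,\psi')\le b(t,\psi)+\max_k|\psi'_k-\psi_k| .
\end{equation}
\end{prop}
\begin{Proof}
The state $(t,z,\psi-z\one)$ decreases for $\preceq$ when $z$ or $t$ increases and when $\psi$ decreases. Proposition~\ref{mono} and the closedness of $D$ give \eqref{Dshape}, the monotonicity and the semicontinuity. Lemma~\ref{dynkin} gives \eqref{sign}. If $(t,z,\psi-z\one)\in D$ and $x\ge0$, then $(t,z+x,\psi-z\one)\in D$. Hence $b(t,\psi+x\one)\le b(t,\psi)+x$, which together with the monotonicity in $\psi$ is \eqref{lip1}.
\end{Proof}

It remains to prove the two lemmas used in Proposition~\ref{mono}. We need two published results.
\begin{enumerate}[a)]
\item The transition matrices of a birth--death chain have nonnegative $2\times2$ minors, cf.\ Karlin and McGregor \cite{km}. Vanishing rates are covered by continuity.
\item The Holley--Preston inequality, cf.\ \cite[Theorem~2.2]{kr}: let $p,p'$ be probability densities with respect to a product measure on a finite product of subsets of $\real$. If $p'(\omega'\vee\omega)\,p(\omega'\wedge\omega)\ge p'(\omega')\,p(\omega)$ for all $\omega,\omega'$, then $\int Fp'\ge\int Fp$ for every bounded nondecreasing $F$.
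\end{enumerate}

\begin{lemma}\label{fkg}
Under \eqref{BD}, $\alpha$ is nondecreasing for $\preceq$. For every compact set of states $(t,z,\phi)$ with $t<T$ there is $c>0$ such that, on this set,
\begin{equation}\label{strict}
\alpha(t,z,\phi+\varepsilon\one)-\alpha(t,z,\phi)\ge c\varepsilon,\qquad0\le\varepsilon\le1 .
\end{equation}
\end{lemma}
\begin{Proof}
We show that both quotients on the right of \eqref{alpha} are nondecreasing. Let $\xi\preceq\xi'$, with priors $\pi,\pi'$. Take an integer $n'$, and set $h:=(T-t')/n'$ and $n:=\lfloor(T-t)/h\rfloor\le n'$. Consider the vector $\omega=(j_0,\dots,j_{n'-1},x_1,\dots,x_{n'})$ given by
$$
j_l=\beta_{lh},\qquad x_l=a(\beta_{(l-1)h})h+\sigma(B_{lh}-B_{(l-1)h}).
$$
Under $P_\pi$ its density is proportional to $\pi_{j_0}p_0(\omega)$, where
$$
p_0(\omega)=\prod_{l=1}^{n'-1}(e^{hQ})_{j_{l-1},j_l}\prod_{l=1}^{n'}\exp\Big(-\frac{(x_l-a(j_{l-1})h)^2}{2\sigma^2h}\Big).
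$$
By a), and because $a$ is increasing, each factor has nonnegative $2\times2$ minors in its two arguments. Hence $p_0(\omega'\vee\omega)p_0(\omega'\wedge\omega)\ge p_0(\omega')p_0(\omega)$. Since $\phi'\ge\phi$ we also have $\pi'_{i\vee j}\pi_{i\wedge j}\ge\pi'_i\pi_j$.

Let $s_k(x):=x_1+\dots+x_k$, with $s_0=0$, and
$$
\lambda(x):=z\vee\max_{0\le k\le n}s_k(x),\qquad\lambda'(x):=z'\vee\max_{0\le k\le n'}s_k(x).
$$
We claim that
\begin{equation}\label{super}
\lambda'(x'\vee x)+\lambda(x'\wedge x)\ge\lambda'(x')+\lambda(x).
\end{equation}
If $\lambda(x)=z$, this holds because $\lambda'$ is nondecreasing. Otherwise $\lambda(x)=s_k(x)$ for some $k\le n$. If $\lambda'(x')=z'$, the right side is at most $z+s_k(x'\vee x)$, which is at most the left side. In the remaining case $\lambda'(x')=s_{k'}(x')$ for some $k'\le n'$, and a comparison of coordinates gives
$$
s_{k'}(x')+s_k(x)\le s_{k\vee k'}(x'\vee x)+s_{k\wedge k'}(x'\wedge x).
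$$
As $k\vee k'\le n'$ and $k\wedge k'\le n$, this proves \eqref{super}.

Multiplying these inequalities shows that the densities $p\propto\pi_{j_0}p_0e^{\lambda}$ and $p'\propto\pi'_{j_0}p_0e^{\lambda'}$ satisfy the hypothesis of b). Therefore $\int\mu(j_0)p\le\int\mu(j_0)p'$ and
$$
\int\ind{\max_{k\le n}s_k\ge z}\,p\le\int\ind{\max_{k\le n}s_k\ge z}\,p'\le\int\ind{\max_{k\le n'}s_k\ge z'}\,p' .
$$
As $n'\to\infty$ the two discrete maxima converge almost surely to $S_{T-t}$ and $S_{T-t'}$, which have no atoms. They are bounded by $C+\sigma\max_{s\le T-t'}|B_s|$. Dominated convergence gives the monotonicity of both quotients.

At $(t,z,\phi+\varepsilon\one)$ the first quotient is the mean of $\mu(j)$ under weights proportional to $\pi_jG(t,z,\delta_j)e^{\varepsilon\mu(j)/\sigma^2}$. Its derivative in $\varepsilon$ is $\sigma^{-2}$ times the corresponding variance, which is positive and continuous. This gives \eqref{strict}.
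\end{Proof}

\begin{lemma}\label{flow}
Under \eqref{BD}, if $\xi\preceq\xi'$ and $w'-w$ is Lipschitz and nondecreasing, then $\xi_s[w]\preceq\xi'_s[w']$ for $s\le T-t$.
\end{lemma}
\begin{Proof}
The drawdowns are ordered because $Z_s=(z-w_s)\vee\max_{r\le s}(w_r-w_s)$. By \eqref{Phi}, the difference $\Delta:=\Phi'-\Phi$ satisfies
$$
\dot\Delta_s=\frac{d}{ds}(w'_s-w_s)\,\one+\Big(\int_0^1\nabla f(\Phi_s+x\Delta_s)\,dx\Big)\Delta_s,\qquad\Delta_0\ge0 .
$$
By \eqref{f} the Jacobian $\nabla f$ has nonnegative off-diagonal entries. Hence this linear equation preserves the nonnegative orthant.
\end{Proof}

\section{Continuity lemmas}\label{s4}

\begin{lemma}\label{cont}
The functions $G$ and $V$ are locally Lipschitz in $(\sqrt{T-t},z,\pi)$ on the whole state space. For $t<T$ the variable $S_{T-t}$ has no atoms, and $H$ is locally Lipschitz on $\{t<T\}$.
\end{lemma}
\begin{Proof}
Let $u=T-t$. Let $\beta^u$ be a chain on $[0,1]$ with generator $uQ$ and initial law $\pi$, independent of $B$. Girsanov's theorem and Brownian scaling give
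$$
V(\xi)=\inf_{\tau\le1}E\Big[\exp\Big(\frac{\sqrt u}\sigma I_1-\frac u{2\sigma^2}I_2+z\vee\big(\sigma\sqrt u\max_{s\le1}B_s\big)-\sigma\sqrt uB_\tau\Big)\Big].
$$
Here $I_1=\int_0^1a(\beta^u_s)dB_s$, $I_2=\int_0^1a(\beta_s^u)^2ds$, and $\tau$ ranges over the stopping times of $B$. The choice $\tau=0$ gives $G$.

Restrict $(u,z)$ to a bounded set. For a fixed path of the chain, the integrand and its Lipschitz constant in $(\sqrt u,z)$ are at most $C\exp(C|I_1|+C\max|B|)$, uniformly in $\tau$. This variable has bounded conditional expectation given the chain. The chains for $(u,\pi)$ and $(u',\pi')$ can be coupled, independently of $B$, so that they coincide outside an event of probability at most $C(|u-u'|+|\pi-\pi'|)$. The first assertion follows.

Next, let $U$ be a standard Brownian motion plus a deterministic drift whose rate is bounded by $N$. We claim that
\begin{equation}\label{dens}
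P\big(x\le\max_{s\le1}U_s\le x+\varepsilon\big)\le C_N\,\varepsilon,\qquad x\ge0 .
\end{equation}
The explicit density of $\max_{s\le r}(B_s-Ns)$ is bounded by $r^{-1/2}+2N$. By the strong Markov property at the hitting time $T_x$ of $x$, the left side of \eqref{dens} is thus at most $C\varepsilon E[(1-T_x)^{-1/2};T_x<1]$. By Girsanov's theorem and H\"older's inequality it suffices to bound $E[(1-T_x)^{-3/4};T_x<1]$ in the driftless case. There $T_0=0$, and for $x>0$ the density of $T_x$ at $s$ is at most $1/s$. Splitting at $s=1/2$ gives a bound uniform in $x$, and \eqref{dens} follows.

Finally, for $u>0$,
$$
P_\pi(S_u<z)=P\Big(\max_{s\le1}\Big(B_s+\frac{\sqrt u}\sigma\int_0^sa(\beta^u_r)\,dr\Big)<\frac z{\sigma\sqrt u}\Big).
$$
The same coupling, with \eqref{dens} applied conditionally on the chains, shows that this is locally Lipschitz and that $S_u$ has no atoms. We conclude from
$H(\xi)=\sigma^2e^zP_\pi(S_u<z)-\sum_j\pi_j\mu(j)G(t,z,\delta_j)$.
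\end{Proof}

For $\kappa\in(0,1]$ we set
$$
\rho:=\inf\{s:|X_s|\ge\kappa\}\wedge\kappa,\qquad\eta:=\tau_D\wedge\rho,\qquad C_\kappa:=(1+\sigma^2+2\max|a|)/\kappa^2 .
$$

\begin{lemma}\label{exit}
We have $P_\pi(\eta<\tau_D)\le C_\kappa E_\xi[\eta]$. Suppose that for some $\gamma>0$, almost surely,
$$
H(\xi_s)\ge\gamma\quad\text{and}\quad W(\xi_s)\le\gamma/(2C_\kappa)\qquad\text{for all }s\le\rho\text{ with }s<T-t .
$$
Then $\xi\in D$.
\end{lemma}
\begin{Proof}
On $\{\eta<\tau_D\}$ we have $|X_\eta|=\kappa$ or $\eta=\kappa$. It\^o's formula gives $E_\xi[X_\eta^2]\le(\sigma^2+2\max|a|)E_\xi[\eta]$, and Markov's inequality proves the first claim. Under the stated bounds, \eqref{dpp} gives $W(\xi)\le(\gamma/2-\gamma)E_\xi[\eta]\le0$.
\end{Proof}

The next lemma says that extra time can be offset by a proportional worsening of the belief. The idea of obtaining a Lipschitz boundary by comparing probabilistic bounds on derivatives comes from De Angelis and Stabile \cite{ds}.

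\begin{lemma}\label{cone}
Assume \eqref{BD}. For every compact set of states $(t,z,\phi)$ with $t<T$ there are $K,\varepsilon_0>0$ such that, on this set,
$$
v(t-\varepsilon,z,\phi-K\varepsilon\one)\ge v(t,z,\phi),\qquad0\le\varepsilon\le\varepsilon_0 .
$$
\end{lemma}
\begin{Proof}
Enlarge the set to a compact box ${\cal K}\subset\{t<T\}$ containing a neighborhood of it in the variables $(t,\phi)$. Choose $\kappa$ with $t+3\kappa\le T$ on ${\cal K}$. By \eqref{filter}, trajectories started in ${\cal K}$ stay up to time $\rho$ in a fixed compact set of triples $(t,z,\phi)$. Let $\xi\in{\cal K}$ and $0<\varepsilon\le\kappa$. The constants below do not depend on $\xi$ or $\varepsilon$.

\smallskip\noindent
$(i)$ Shift in time. Let $\xi^\varepsilon:=(t+\varepsilon,z,\phi)$. Apply \eqref{dpp} to $\xi$ and to $\xi^\varepsilon$, both with the time $\eta$ associated with $\xi$:
$$
W(\xi)-W(\xi^\varepsilon)\le E_\xi\Big[W(\xi_\eta)-W(\xi^\varepsilon_\eta)+\int_0^\eta\big(H(\xi_s^\varepsilon)-H(\xi_s)\big)ds\Big].
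$$
On $\{\eta=\tau_D\}$ the first difference on the right is nonpositive. By Lemmas~\ref{cont} and \ref{exit}, the right side is therefore at most $C\varepsilon E_\xi[\eta]$. Since $v=1-W/G$ and $1\le G(\xi^\varepsilon)\le G(\xi)$,
\begin{equation}\label{dt}
v(t+\varepsilon,z,\phi)-v(\xi)\le C\varepsilon E_\xi[\eta].
\end{equation}

\noindent
$(ii)$ Shift in belief. Let $\xi':=(t,z,\phi+\varepsilon\one)$ and use the coupling \eqref{couple}, with $\rho$, $\tau_D$ and $\eta$ computed from $X^\xi$. Let $\Delta:=\Phi'-\Phi\ge0$, and let $\mathbf e_k$ be the $k$-th basis vector. As $f_k$ is nondecreasing in the other coordinates, for almost every $s\le\rho$,
$$
\dot\Delta^k_s\ge f_k(\Phi_s+\Delta^k_s\mathbf e_k)-f_k(\Phi_s)\ge-L\Delta^k_s\qquad\text{whenever }\Delta^k_s\le1,
$$
with a constant $L$. Hence $\Delta_s\ge\varepsilon e^{-L}\one$ for $s\le\rho$. By Lemma~\ref{fkg} the integrand in \eqref{couple} is at least $c\varepsilon$ up to time $\rho$, and it is nonnegative afterwards. Thus $X^{\xi'}_{\tau_D}-X^\xi_{\tau_D}\ge c\varepsilon\eta$. Since $\tau_D$ is optimal for $\xi$ in \eqref{vstar},
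\begin{equation}\label{dphi}
v(\xi)-v(\xi')\ge\frac1{G(\xi)}E_\xi\big[Me^{-X_{\tau_D}}(1-e^{-c\varepsilon\eta})\big]\ge c'\varepsilon E_\xi[\eta],
\end{equation}
where we used $Me^{-X_{\tau_D}}\ge1$ and $\varepsilon\eta\le1$.

\smallskip\noindent
$(iii)$ Let $K:=C/c'$ and fix $z$. The function $(t,\phi)\mapsto v(t,z,\phi)$ is Lipschitz on the box. By \eqref{dt} and \eqref{dphi}, $\partial_tv+K\one\cdot\nabla_\phi v\le0$ wherever it is differentiable. By Fubini's theorem and continuity, $v$ is nonincreasing along every segment of direction $(1,K\one)$ in the box. The claim follows for $\varepsilon_0$ small.
\end{Proof}

\section{Solution of the free boundary problem}\label{s5}

\begin{prop}\label{reg}
Under \eqref{BD}, the function $b$ is continuous with values in $[0,\infty]$, and it satisfies part ii) of Theorem~\ref{main} and \eqref{term}.
\end{prop}
\begin{Proof}
$(i)$ Regularity. By \eqref{lip1}, $b(t,\cdot)$ is finite everywhere or nowhere. Suppose that $z=b(t,\psi)<\infty$. For small $\varepsilon$, Lemma~\ref{cone} gives $(t-\varepsilon,z,\psi-(z+K\varepsilon)\one)\in D$. By Proposition~\ref{mono} we may increase the drawdown to $z+K\varepsilon$, so that
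\begin{equation}\label{lip2}
b(t,\psi)\le b(t-\varepsilon,\psi)\le b(t,\psi)+K\varepsilon .
\end{equation}
The times at which $b$ is finite thus form an open interval $(t_*,T)$, possibly empty. When $(t,\psi)$ ranges over a compact subset of $(t_*,T)\times\real^{m-1}$, $b$ is bounded by monotonicity, so the constants in \eqref{lip2} are uniform. With \eqref{lip1} this proves the local Lipschitz property. Where $b=\infty$, continuity follows from lower semicontinuity.

\smallskip\noindent
$(ii)$ Terminal value. The map $z\mapsto\hat\mu(\psi-z\one)$ decreases strictly to $\mu(1)$. Hence $b_T(\psi)<\infty$ if and only if $\mu(1)<\sigma^2$. Write $\phi=\psi-z\one$. If $(t,z,\phi)\in D$ with $t<T$, then for $t\le r<T$,
$$
0\le H(r,z,\phi)\le\sum_j\pi_j(\sigma^2-\mu(j))G(r,z,\delta_j).
$$
Letting $r\uparrow T$ gives $\hat\mu(\phi)\le\sigma^2$. Thus $b(t,\psi)\ge b_T(\psi)$.

Conversely let $z>b_T(\psi)$. As $z>0$, \eqref{H} shows that $H$ is continuous at $(T,z,\phi)$, with value $e^z(\sigma^2-\hat\mu(\phi))>0$. For $\kappa$ and $\gamma$ small, the bound on $H$ in Lemma~\ref{exit} therefore holds from $(t,z,\phi)$ for all $t\ge T-\kappa$. The bound on $W$ holds for $t$ close to $T$, because $W$ is continuous and vanishes at time $T$. So $b(t,\psi)\le z$ for such $t$. This proves \eqref{term} and the criterion for $t_*<T$.
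\end{Proof}

The Lipschitz property allows us to derive the Volterra equation without proving smooth fit. The use of the local time of $W$ at zero follows Jacka \cite{jacka}.

\begin{prop}\label{volt}
Under \eqref{BD}, for every state $\xi=(t,z,\phi)$,
\begin{equation}\label{Vrep}
V(\xi)=J(\xi)-\int_0^{T-t}E_\xi\big[H(\xi_s)\ind{Z_s\ge b(t+s,\Psi_s)}\big]\,ds .
\end{equation}
In particular $b$ solves \eqref{volterra}.
\end{prop}
\begin{Proof}
Write $W_s=W(\xi_s)$. By Lemma~\ref{dynkin} and the Doob--Meyer decomposition,
$$
dW_s=H(\xi_s)\,ds+dN_s-d\Lambda_s,
$$
with $N$ a continuous martingale and $\Lambda$ continuous and nondecreasing. The martingale property, applied from each rational time to the next visit to $D$, shows that $d\Lambda$ is carried by $\{s:\xi_s\in D\}$.

As $W_s\ge0$, Tanaka's formula says that $\Gamma_s:=\int_0^s\ind{W_r=0}dW_r$ is half the local time at zero, and so is nondecreasing. The continuous local martingale $\int\ind{W_r=0}dN_r$ then has finite variation and vanishes. Consequently
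$$
d\Gamma_s+d\Lambda_s=H(\xi_s)\ind{\xi_s\in D}\,ds,
$$
and $\Gamma$ is absolutely continuous.

Let $R_s:=Z_s-b(t+s,\Psi_s)$. On intervals where $R<0$ we have $W>0$, and on intervals where $R>0$ we have $W\equiv0$. In both cases $\Gamma$ is constant, so $d\Gamma$ is carried by $\{R=0\}$. While $t+s$ stays in a compact subinterval of $(t_*,T)$, the process $b(t+s,\Psi_s)$ has finite variation by \eqref{Psi} and Proposition~\ref{reg}. There $R$ is a continuous semimartingale with $d\langle R\rangle_s=\sigma^2ds$. By the occupation time formula, $\{R=0\}$ has zero Lebesgue measure.

Hence $\Gamma=0$, and taking expectations at time $T-t$ gives
$$
W(\xi)=-E_\xi\Big[\int_0^{T-t}H(\xi_s)\ind{\xi_s\notin D}\,ds\Big].
$$
Since $J(\xi)=G(\xi)+E_\xi[\int_0^{T-t}H(\xi_s)ds]$ by Lemma~\ref{dynkin}, this is \eqref{Vrep}.
\end{Proof}

The proof of uniqueness adapts the method of Peskir \cite{peskir}, with an extra step because the boundary can be infinite.

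\begin{prop}\label{uniq}
Assume \eqref{BD}. If $\tilde b:[0,T)\times\real^{m-1}\to[0,\infty]$ is continuous and satisfies \eqref{sign}--\eqref{volterra} in place of $b$, then $\tilde b=b$.
\end{prop}
\begin{Proof}
We work with states $(t,z,\phi)$ with $t\ge0$. Let $\tilde D:=\{z\ge\tilde b(t,\phi+z\one)\}\cup\{t=T\}$ and
$$
U(\xi):=-E_\xi\Big[\int_0^{T-t}H(\xi_s)\ind{\xi_s\notin\tilde D}\,ds\Big].
$$
Equation \eqref{volterra} says that $U=0$ where $z=\tilde b(t,\phi+z\one)$. Also $U=0$ at time $T$. By the strong Markov property, for every stopping time $\tau\le T-t$,
\begin{equation}\label{U}
U(\xi)=E_\xi\Big[U(\xi_\tau)-\int_0^\tau H(\xi_s)\ind{\xi_s\notin\tilde D}\,ds\Big].
\end{equation}
All hitting times below are capped at $T-t$.

\smallskip\noindent
$(i)$ For $\xi\in\tilde D$, take in \eqref{U} the first time at which $Z_s\le\tilde b(t+s,\Psi_s)$. By continuity $U(\xi_\tau)=0$, and the integral vanishes. So $U=0$ on $\tilde D$. For general $\xi$, the entry time $\tau$ of $\tilde D$ then gives $U(\xi)=-E_\xi[\int_0^\tau H(\xi_s)ds]\le W(\xi)$, by \eqref{dpp}.

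\smallskip\noindent
$(ii)$ We show that $b(t,\psi)<\tilde b(t,\psi)<\infty$ is impossible. Start from $\xi=(t,z,\psi-z\one)$ with $z=\tilde b(t,\psi)$, and let $\tau$ be the first time at which $Z_s\le b(t+s,\Psi_s)$. Then $U(\xi)=0$ and $U(\xi_\tau)\le W(\xi_\tau)=0$. By \eqref{sign} and Lemma~\ref{fkg}, $H(\xi_s)>0$ for $s<\tau$. So \eqref{U} forces the trajectory to spend no time outside $\tilde D$ before $\tau$.

Fix $z_0\in(b(t,\psi),z)$. With positive probability, $X$ stays on $[0,\varepsilon]$ within $\varepsilon$ of the linear path from $0$ to $z-z_0$. For small $\varepsilon$, on this event $S_\varepsilon<z$, and hence $|\Psi_s-\psi|\le C\varepsilon$ by \eqref{Psi}. Moreover $Z_s\ge z_0-\varepsilon$ for $s\le\varepsilon$, and $Z_\varepsilon\le z_0+\varepsilon$. By the continuity of both boundaries, $\tau>\varepsilon$ and $\xi_\varepsilon$ lies outside the closed set $\tilde D$. This is a contradiction.

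\smallskip\noindent
$(iii)$ Suppose that the connected set $O:=\{b<\infty\}\cap\{t\ge0\}$ is nonempty. By $(ii)$, $O\cap\{\tilde b<\infty\}=O\cap\{\tilde b\le b\}$, so this set is open and closed in $O$. It is nonempty by \eqref{term}, and therefore equals $O$. In all cases $\tilde b\le b$, that is, $D\subset\tilde D$.

\smallskip\noindent
$(iv)$ Let $\xi\in\tilde D$. By $(i)$ and $(iii)$, $U(\xi)=U(\xi_{\tau_D})=0$. Subtracting \eqref{U} from \eqref{dpp} at $\tau_D$ gives
$$
W(\xi)=-E_\xi\Big[\int_0^{\tau_D}H(\xi_s)\ind{\xi_s\in\tilde D}\,ds\Big]\le0,
$$
by \eqref{sign} for $\tilde b$. Hence $\tilde D\subset D$.
\end{Proof}

This completes the proof of Theorem~\ref{main}.

\subsubsection*{Particular selling strategies}

Put $A_t:=(\log Y_t)\one-\Phi_t$. The stop price in Theorem~\ref{main} is
$$
\hat Y_{0,t}\exp\big(-b\big(t,(\log\hat Y_{0,t})\one-A_t\big)\big).
$$
By part ii) it is a nondecreasing function of $t$, of $\hat Y_{0,t}$ and of each $A^k_t$, and its paths have locally finite variation for $t_*<t<T$. For two regimes, \eqref{f} gives
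$$
\dot A_t=\frac1{\theta_1}\Big(q_{2,1}e^{\theta_1(\log Y_t-A_t)}-q_{1,2}e^{-\theta_1(\log Y_t-A_t)}\Big)+\text{const}.
$$
When both rates are positive, $A$ is thus a nonlinear moving average of the log-price, up to a shift. The optimal rule combines it with the running maximum.

The two extreme strategies are characterized exactly. By Theorem~\ref{main}, $b\equiv\infty$ if and only if $\mu(1)\ge\sigma^2$. Also $b\equiv0$ if and only if $\mu(m)\le0$. Indeed, this condition gives $H\ge0$, and otherwise $H(t,0,\pi)<0$ for $\pi$ near $\delta_m$.

Since $Y^p$, $p>0$, is again of the form \eqref{model}, the theorem also solves the problem with loss $(\hat Y_{0,T}/Y_\tau)^p$. Applied to $1/Y$, with the regimes in reverse order, it solves the problem of buying at the ultimate minimum.

\subsubsection*{Transitions that skip a regime}

\begin{prop}\label{sharp}
Let $i<k<j$ be three regimes in ${\cal M}$.
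\begin{enumerate}[i)]
\item There is a model \eqref{model} whose only transition is $i\to j$, and a horizon, for which the conclusion of Proposition~\ref{mono} fails and $D$ is not of the form \eqref{Dshape}.
\item There is a model \eqref{model} whose only transition is $j\to i$, and a horizon, for which the conclusion of Proposition~\ref{mono} fails.
\end{enumerate}
\end{prop}
\begin{Proof}
Take $\sigma=1$ and $\kappa=1/2$. Unspecified drifts are arbitrary subject to their order. For $l\in{\cal M}$ let $\pi^{n,l}_r\propto\exp(-n(\mu(r)-\mu(l))^2/2)$. Then $\pi^{n,l}\to\delta_l$ as $n\to\infty$, and the log-odds satisfy $\phi^{n,l}-\phi^{n,l'}=n(\mu(l)-\mu(l'))\one$.

\smallskip\noindent
$i)$ Let $T=1$ and $(\mu(i),\mu(k),\mu(j))=(-2,-1,2)$. Regime $k$ is absorbing and $H(\cdot,\cdot,\delta_k)\ge1$, so $W(\cdot,\cdot,\delta_k)=0$. By \eqref{filter}, the filter started from $\pi^{n,k}$ tends to $\delta_k$ up to time $\rho$, uniformly over paths. Lemmas~\ref{cont} and \ref{exit} give $(0,0,\phi^{n,k})\in D$ for large $n$. On the other hand, selling at maturity shows that
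$$
\limsup_{n\to\infty}v(0,n,\phi^{n,k}-n\one)\le E_{\delta_i}\big[e^{-X_1}\big]=E_{\delta_i}\Big[\exp\int_0^1(1-\mu(\beta_s))\,ds\Big].
$$
The right side tends to $e^{-1}$ as $q_{i,j}\to\infty$. For large $q_{i,j}$, and then large $n$, we get $(0,n,\phi^{n,k}-n\one)\notin D$. This state has the same $\psi$ as $(0,0,\phi^{n,k})$ and a larger drawdown.

\smallskip\noindent
$ii)$ Let $q_{j,i}=1$ and $(\mu(i),\mu(k),\mu(j))=(-1,1/4,1/2)$. Under $P_{\delta_j}$, $X$ has no drift until the jump and drift $-3/2$ afterwards. So $S_\infty$ is at most the sum of two independent exponential variables with rates $\sqrt2$ and $3$, and $K_0:=E_{\delta_j}[e^{S_\infty}]<\infty$. For every horizon,
$$
H(t,z,\delta_j)\ge(e^z-K_0)-\tfrac12(e^z+K_0),\qquad H(t,z,\delta_i)\ge1 .
$$
Let $z_1:=\log(2+3K_0)$ and let $\pi$ be supported by $\{i,j\}$. Then $H(t,z,\pi)\ge1$ for $z\ge z_1$, and $-H(t,z,\pi)\le2K_0\pi_j\ind{z<z_1}$. Therefore
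$$
W(t,z,\pi)\le2K_0\int_0^\infty P_\pi(\beta_s=j,\ Z_s<z_1)\,ds\le2K_0\int_0^\infty e^{-s}P(B_s>z-z_1)\,ds .
$$
Choose $z\ge z_1+1$ such that this bound, evaluated at $z-1$, is less than $1/(4C_\kappa)$. Then choose $T\ge1$ with $e^{T/4}>4e^z$. Lemmas~\ref{cont} and \ref{exit}, with $\gamma=1/2$, give $(0,z,\phi^{n,j})\in D$ for large $n$. But $H(0,z,\delta_k)\le e^z-e^{T/4}/4<0$. So the smaller state $(0,z,\phi^{n,k})$ is outside $D$ for large $n$.
\end{Proof}

\subsubsection*{A continuum of regimes}

In this last part $\beta$ is the real diffusion $d\beta_s=g_0(\beta_s)ds+g_1(\beta_s)dB'_s$, independent of $B$, where $g_0,g_1$ are Lipschitz and may vanish. The drift $\mu:\real\to\real$ is continuous and nondecreasing. We define $V$, $G$ and $v$ as before, with $\pi$ the law of $\beta_0$.

\begin{prop}\label{diff}
Suppose that $\pi'$ has a nondecreasing density with respect to $\pi$, and that $\exp\int_0^T|\mu(\beta_s)|ds$ is integrable under both priors. Then $v(t',z',\pi')\le v(t,z,\pi)$ for $0\le t'\le t\le T$ and $0\le z'\le z$.
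\end{prop}
\begin{Proof}
We first note a stability property. Let drift processes $\mu^n_s$, jointly independent of $B$, converge almost surely in $L^2[0,T]$, with $\sup_n\exp\int_0^T|\mu^n_s|ds$ integrable. By the Cameron--Martin theorem, applied conditionally on the drifts, the laws of $X$ are equivalent and converge in total variation. All payoffs are bounded by $\exp(z+\max X-\min X)$, which is uniformly integrable under these laws. Expected payoffs thus converge uniformly over stopping times, and $V$ and $G$ converge.

By truncation we may therefore assume that $\mu$ is bounded. Consider the birth--death chain on $h\mathbb Z\cap[-1/h,1/h]$ with up and down rates $g_1^2/(2h^2)+g_0^\pm/h$, jumps out of the grid being suppressed. Give it the strictly increasing drift $\mu+h\arctan$, and round the priors to the nearest grid point. As $h\to0$ the chain converges in law to $\beta$, cf.\ \cite[Chapter~7, Theorem~4.1]{ek}. By Skorokhod's representation and stability, it suffices to prove the inequality for the chain.

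The rounded priors satisfy $\pi_i\pi'_j\ge\pi_j\pi_i'$ for $i<j$. Multiply both by $e^{\varepsilon Q'}$, where $Q'$ is an irreducible birth--death generator. They become strictly positive, and these inequalities persist by a) of Section~\ref{s3} and the Cauchy--Binet formula. We apply Proposition~\ref{mono} and let $\varepsilon\to0$, using Lemma~\ref{cont}.
\end{Proof}

The case $g_0=g_1=0$ is an unknown constant drift with any prior satisfying the moment condition. Another case is an Ornstein--Uhlenbeck drift with a Gaussian prior. There Proposition~\ref{diff} shows that, if selling is optimal at a given time, it is also optimal at that time for any larger drawdown and any smaller Kalman--Bucy estimate of the drift.

\end{document}
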